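# Revenue Monotonicity without Independence or Optimality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Devanur, Huang, and Psomas (2016) proved that, in a matroid environment, the optimal auction for a product prior earns no less when it is run on a stochastically larger product distribution. We ask which hypotheses of this theorem are needed.

The true values need not be independent. It is enough that each bidder's value dominates her prior conditioned on the values of all the others, and no revenue is lost to the correlation. The auction need not be optimal either. In any polymatroid, it may rank bidders by any scores that lie between their virtual values and their values. For continuous instances this condition is also necessary, up to relabeling the scores.

Two consequences are new even for independent bidders. The revenue of Myerson's auction, although not monotone in the bids, is nonnegatively correlated with every increasing event. Stronger bidders raise the sale price of an item in the increasing convex order. Finally, for independent bidders and general convex downward-closed constraints, we show that strong revenue monotonicity holds exactly when the bidders are substitutes.

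## 1 Introduction

Myerson's optimal auction [20] is tailored to a prior under which the bidders' values are independent. It favors bidders whom the prior regards as weak, in order to extract more from those it regards as strong. A higher bid can therefore lower the revenue, because a weak bidder may overtake a strong one and pay a smaller price. So it is not obvious that the auctioneer gains when the market turns out better than expected.

**Revenue Monotonicity.** Devanur, Huang, and Psomas [10] showed that she does gain, in expectation. In a matroid environment, if $\widehat M$ is the optimal auction for a product distribution $\widehat D$, then every product distribution $D$ that dominates $\widehat D$ satisfies
$$\mathrm{Rev}(\widehat M,D)\ \ge\ \mathrm{Rev}(\widehat M,\widehat D).$$
They used this *strong revenue monotonicity* to learn auctions when each bidder carries a signal about her own value. It later became the basis of the nearly tight sample complexity bounds of Guo, Huang, and Zhang [14].

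**Side Information about the Whole Market.** A signal about one bidder leaves the values independent. A signal about the market usually does not. Suppose that, after the auction is fixed, we learn that at least two bidders value the item above 100, or that the values sum to more than some target. Such news is good in the sense of Milgrom [18]. Yet the posterior is correlated, and it need not even be a mixture of dominating product distributions. Our first question is: *does revenue monotonicity survive when the true values are correlated?*

We show that it does, provided each bidder's value dominates her prior conditioned on everyone else's values. This covers dominating product distributions, posteriors after good news, and their mixtures. We do not assume that the dependence is weak or positive. Some such condition is needed: if we only know that the true values arise by raising a draw from the prior, the auction can lose almost all of its revenue.

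**Auctions that are not Optimal.** The second price auction is revenue monotone because its revenue increases with every bid. The known proof for Myerson's auction is a delicate use of optimality. Our second question is: *which auctions are revenue monotone at a given prior?* Among auctions that rank bidders by scores, these two turn out to be the ends of an interval. For continuous instances, an auction is revenue monotone in all matroids if and only if its scores can be placed between the virtual values and the values.

**Techniques.** We view the auction as an ascending clock and write each price as a discounted average of the scores that the clock reaches later. This expresses the revenue, profile by profile, as a nonnegative combination of *layers*, one for each height of the clock. A layer is still not a monotone function. We embed it in a family indexed by a set $S$ of bidders, in which the bidders outside $S$ are conditioned upon. Advancing the clock by one step either adds a monotone function or averages with a function for a smaller set. An induction over the steps then compares the two distributions. Restricted to product distributions, this also gives a short new proof of the theorem of [10].

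**Extensions.** For independent bidders, a different argument goes beyond polymatroids and identifies exactly the convex downward-closed environments in which monotonicity holds (Section 6).

### 1.1 Other Related Work

**Revenue Monotonicity.** The closest work after [10] is by Chen, Huang, Majdi, and Yan [9]. They showed that matroids are the only downward-closed *set systems* with strong revenue monotonicity, and they proved an approximate version for nearby product distributions in other environments. Arsenis, Drosis, and Kleinberg [1] showed that adding misspecified bidders never hurts Myerson's auction exactly when the environment is a matroid. In their model the correctly specified bidders are independent of each other and of the rest.

The monotonicity of VCG revenue was tied to substitutes by Ausubel and Milgrom [3] and to matroids by Dughmi, Roughgarden, and Sundararajan [11]. With several items, even the optimal revenue can fall when values rise [16].

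**Correlation.** Carroll [8] and Bei et al. [5] study worst-case correlation with known marginals. Gravin and Wang [13] study how much of Myerson's revenue survives under $k$-wise independence. Cai and Oikonomou [7] obtain approximations for dependent items that degrade with the strength of the dependence. Our hypothesis constrains the conditional distributions from one side only, and our conclusion has no approximation factor. Comparing measures through single-coordinate conditionals is a classical idea, due to Holley [17]. The classical conclusions concern monotone functions, and so do not apply to revenue.

### 1.2 Future Directions

We do not know whether our theorem for correlated values extends from polymatroids to every environment of Theorem 3.5. It would also be interesting to find the best fraction of the optimal revenue that can be guaranteed against an adversary who raises values arbitrarily. Proposition 7.1 shows that this fraction is less than one.

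## 2 Preliminaries

**Notations.** The bidders are $[n]=\{1,\dots,n\}$. We write $S+i$ for $S\cup\{i\}$, $S-i$ for $S\setminus\{i\}$, and $v_{-S}$ for the values of the bidders outside $S$. Values are nonnegative, and all value distributions have finite means. The prior $\widehat D=\widehat D_1\times\dots\times\widehat D_n$ is always a product distribution, while the true distribution $D$ need not be. Expectations under them are $\widehat{\mathbf E}$ and $\mathbf E_D$. The operator $\widehat{\mathbf E}_S$ integrates out $v_S$ according to the prior and leaves a function of $v_{-S}$.

### 2.1 Single Parameter Environments

An auction chooses an allocation $x(v)$ from a compact, convex, downward-closed set $\mathcal X\subseteq\mathbb R_+^n$. Bidder $i$ has utility $v_ix_i-\mathrm{pay}_i$. Auctions are dominant strategy truthful and ex post individually rational. We write $\mathrm{rev}_M(v)$ for the total payment in auction $M$, $\mathrm{Rev}(M,D)$ for its expectation under $D$, and $\mathrm{Opt}(D)$ for the optimal revenue.

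The environment is a **polymatroid** if
$$\mathcal X=\Big\{x\ge0:\ \sum_{i\in S}x_i\le r(S)\ \text{ for all } S\subseteq[n]\Big\}$$
for a nondecreasing submodular function $r$ with $r(\emptyset)=0$. Single items, matroids, and position auctions are special cases. Let $k=r([n])$ and $\partial_i r(B)=r(B+i)-r(B-i)$. This marginal is nonnegative, is nonincreasing in $B$, and does not depend on whether $i\in B$.

### 2.2 Score Auctions

A **score auction** in a polymatroid is given by nondecreasing functions $s_i:[0,\infty)\to[-\infty,\infty)$. It discards the bidders with negative scores and orders the others by decreasing score. Ties go to the larger index; any fixed order would do. Each remaining bidder $i$ receives $\partial_ir(B)$, where $B$ is the set of bidders ahead of her. She pays
$$\mathrm{pay}_i(v)=v_ix_i(v)-\int_0^{v_i}x_i(z,v_{-i})\,dz. \tag{1}$$

For $c\ge0$, define the threshold value for score $c$ and the prior probability of reaching that score:
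$$p_i(c)=\inf\{z\ge 0: s_i(z)\ge c\},\qquad q_i(c)=\Pr_{v_i\sim\widehat D_i}[s_i(v_i)\ge c].$$
We use the conventions $\inf\emptyset=\infty$ and $\infty\cdot0=0$.

**Myerson's Auction.** If $\widehat D_i$ has cdf $F_i$ and a positive density $f_i$, the virtual value is $\phi_i(z)=z-(1-F_i(z))/f_i(z)$. For a general prior, Myerson's auction is the score auction whose scores are the ironed virtual values $\bar\phi_i$. Bids outside the support are rounded down, and bids below it are discarded. This auction is optimal for $\widehat D$. We use two standard properties of its scores [20, 12, 10]:
$$\bar\phi_i(z)\le z,\qquad p_i(c)\,q_i(c)=\widehat{\mathbf E}\big[\bar\phi_i(v_i)\,\mathbf 1\{\bar\phi_i(v_i)\ge c\}\big]. \tag{2}$$

The next definition expresses the condition $\phi_i(z)\le s_i(z)\le z$ without using densities.

**Definition 1 (Sandwiched scores).** The scores are *sandwiched at $\widehat D$* if, for every $i$:

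- **(S1)** $s_i(z)\le z$ for all $z$, so that $p_i(c)\ge c$;
- **(S2)** $(p_i(c)-c')\,q_i(c)\le(p_i(c')-c')\,q_i(c')$ for all $0\le c<c'$.

When $\widehat D_i$ has a positive density on $[0,\infty)$, the left side of (S2) minus the right side equals
$$\widehat{\mathbf E}\big[(\phi_i(v_i)-c')\,\mathbf 1\{c\le s_i(v_i)<c'\}\big]. \tag{3}$$
Hence (S2) holds if $\phi_i\le s_i$ wherever $s_i\ge0$. The following auctions have sandwiched scores.

- *Myerson's auction, for every prior.* By (2), the identity (3) holds with $\bar\phi_i$ in place of $\phi_i$.
- *VCG after removing bidders below personalized reserves, for every prior.* Either $p_i(c)\le c'$, or both thresholds equal the reserve and (S2) is an equality.
- *The auctions that maximize a convex combination of revenue and welfare,* for regular priors with positive densities.
- *Myerson's auction for a different regular prior with larger hazard rates,* again with positive densities.

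### 2.3 Conditional Dominance

**Definition 2.** A distribution $D$ *conditionally dominates* $\widehat D$, written $D\succeq_c\widehat D$, if for every $i$ the conditional law of $v_i$ given $v_{-i}$ almost surely first order stochastically dominates $\widehat D_i$.

For product $D$, this is the usual componentwise dominance $D\succeq\widehat D$.

## 3 Main Results

Table 1 compares our results with earlier ones.

| | Environment | Auction | True distribution |
|---|---|---|---|
| [10] | Matroids | Optimal | Product |
| [9] | Set systems: exactly matroids | Optimal | Product |
| Theorems 3.1, 3.4 | Polymatroids | Sandwiched scores (necessary in the continuous case) | Correlated |
| Theorem 3.5 | Convex sets: exactly substitutes | Optimal | Product |

*Table 1: Settings in which strong revenue monotonicity holds. All environments are downward-closed.*

### 3.1 Monotonicity for Correlated Values

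**Theorem 3.1.** *Consider any polymatroid. Let $M$ be a score auction whose scores are sandwiched at the product distribution $\widehat D$. Then every $D\succeq_c\widehat D$ satisfies*
$$\mathrm{Rev}(M,D)\ \ge\ \mathrm{Rev}(M,\widehat D).$$

In particular, Myerson's auction for $\widehat D$ exactly solves a robust design problem with correlated values:
$$\max_M\ \inf_{D\succeq_c\widehat D}\mathrm{Rev}(M,D)=\mathrm{Opt}(\widehat D).$$
The upper bound comes from taking $D=\widehat D$. For example, suppose that the auctioneer knows only lower bounds on some quantiles, in the spirit of [4], and that these bounds remain valid given the other values. Then the optimal auction for the smallest consistent product distribution is max-min optimal.

**Remark 3.1 (Learning).** Take a single item and a regular $\widehat D$. From $\tilde O(n\epsilon^{-3})$ samples, Guo, Huang, and Zhang [14, Section 3] construct a product distribution $\tilde E$ that, with high probability, satisfies $\widehat D\succeq\tilde E$ and $\mathrm{Opt}(\tilde E)\ge(1-\epsilon)\mathrm{Opt}(\widehat D)$. On this event, Theorem 3.1 shows that Myerson's auction for $\tilde E$ earns at least $(1-\epsilon)\mathrm{Opt}(\widehat D)$ on every $D\succeq_c\widehat D$. Robustness to such correlated shifts costs no extra samples.

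### 3.2 Good News and the Distribution of Prices

Harris's inequality [15] states that two nondecreasing functions of independent variables have nonnegative covariance. Revenue is not nondecreasing, but it can take the place of one of the two functions.

**Corollary 3.2 (A Harris inequality for revenue).** *Let $M$ be as in Theorem 3.1. Every bounded, measurable, nondecreasing function $g$ of the value profile satisfies $\mathrm{Cov}_{\widehat D}(\mathrm{rev}_M,g)\ge0$. In particular, conditioning on an increasing event of positive probability never lowers the expected revenue.*

A convex change of the unit of money destroys the optimality of an auction, but it keeps the scores sandwiched. Treating non-optimal auctions therefore tells us more about the optimal one.

**Corollary 3.3 (Increasing convex order).** *In a matroid, let $M$ and $D$ be as in Theorem 3.1. Every nondecreasing convex $\psi$ with $\psi(0)=0$ satisfies*
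$$\mathbf E_D\sum_i\psi(\mathrm{pay}_i)\ \ge\ \widehat{\mathbf E}\sum_i\psi(\mathrm{pay}_i).$$
*For a single item, the sale price thus increases in the increasing convex order.*

### 3.3 Which Auctions are Monotone

**Theorem 3.4.** *Suppose that each $\widehat D_i$ has a continuous positive density on $[0,\infty)$. Suppose also that each $s_i$ is real-valued, continuous, strictly increasing, and unbounded, with $s_i(0)\le0$. The following are equivalent.*

1. *In every polymatroid, $\mathrm{Rev}(M,D)\ge\mathrm{Rev}(M,\widehat D)$ for all $D\succeq_c\widehat D$.*
2. *In every matroid, the same holds for all product $D\succeq\widehat D$.*
3. *Whenever two bidders tie, the value of each is at least the virtual value of the other: $\phi_i(p_i(c))\le p_j(c)$ for all $i,j$ and all $c\ge0$.*
4. *Some scores sandwiched at $\widehat D$ discard the same bids and rank the remaining bids in the same order.*

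### 3.4 Which Environments are Monotone

For a general environment, let $W(w)=\max_{x\in\mathcal X}\langle w,x\rangle$. The bidders are **substitutes** if $W$ is submodular on $\mathbb R_+^n$. Equivalently, the gain from raising one coordinate of $w$ is nonincreasing in the other coordinates. All polymatroids have this property. So do other sets, such as $\{x\ge0:\|x\|_2\le1\}$.

**Theorem 3.5.** *Let $\mathcal X$ be compact, convex, and downward-closed. Consider finitely supported product priors, with bids rounded down to the support.*

1. *If the bidders are substitutes, then every optimal auction $M$ for any such $\widehat D$ satisfies $\mathrm{Rev}(M,D)\ge\mathrm{Opt}(\widehat D)$ for all product $D\succeq\widehat D$.*
2. *Otherwise, there are product distributions $D\succeq\widehat D$ for which every optimal auction for $\widehat D$ violates this inequality.*

### 3.5 Organization of the Proofs

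Section 4 proves Theorem 3.1. Section 5 derives the two corollaries and Theorem 3.4. Section 6 proves Theorem 3.5 and can be read separately. Section 7 gives two examples that limit further extensions.

## 4 Proof of Monotonicity for Correlated Values

### 4.1 Failing Strategies

One example defeats two natural approaches. There is a single item, and the prior consists of two independent uniform values in $\{0,1\}$, so $\mathrm{Opt}(\widehat D)=3/4$. Let $D$ be the prior conditioned on at least one value being $1$.

**Failing Strategy 1: Mixtures.** If $D$ were a mixture of dominating product distributions, we could apply [10] to each component. But each component must avoid $(0,0)$, so one of its coordinates is surely $1$. It then gives $(1,1)$ probability at least $1/2$, whereas $D$ gives it probability $1/3$.

**Failing Strategy 2: One Bidder at a Time.** We could fix $v_{-i}$ and bound bidder $i$'s payment using her own conditional dominance. Writing $W$ for the maximum virtual welfare, this gives the lower bound $\mathbf E_D[W+\sum_i(\widehat{\mathbf E}_{\{i\}}W-W)]$. The bound suffices for independent values (Section 6), but here it equals only $2/3$.

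We will instead use the hypothesis for all subsets of bidders together.

### 4.2 A Cone of Functions

Fix $D\succeq_c\widehat D$. For $S\subseteq[n]$, let $\mathcal C_S$ be the set of bounded measurable functions $g$ of the value profile such that
$$\mathbf E_D[\,g\mid v_{-S}]\ \ge\ \widehat{\mathbf E}_S\,g\qquad D\text{-almost surely}.$$
Each $\mathcal C_S$ is a convex cone, and $\mathcal C_\emptyset$ contains every bounded measurable function.

**Lemma 4.1.**

*(a) Let $i\in S$. If $g\in\mathcal C_{S-i}$ and $\widehat{\mathbf E}_{S-i}\,g$ is nondecreasing in $v_i$, then $g\in\mathcal C_S$.*

*(b) If $g$ is bounded, measurable, and nondecreasing in $v_S$, then $g\in\mathcal C_S$.*

*Proof.* For (a), let $\bar g=\widehat{\mathbf E}_{S-i}\,g$, which is a function of $(v_i,v_{-S})$. The tower property gives $\mathbf E_D[g\mid v_{-S}]\ge\mathbf E_D[\bar g\mid v_{-S}]$. Conditional dominance gives $\mathbf E_D[\bar g\mid v_{-i}]\ge\widehat{\mathbf E}_{\{i\}}\bar g=\widehat{\mathbf E}_Sg$. The last expression depends only on $v_{-S}$, so a second use of the tower property proves (a). Part (b) follows from (a) by induction on $|S|$. ∎

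Part (b) is the classical comparison for monotone functions. Part (a) asks for monotonicity only after averaging, and this is what lets us handle revenue.

### 4.3 Ladders and Layers

We first study a discrete structure. It combines the ranking viewpoint of [10] and the level auctions of [19] with the accounting of payments in clinching auctions [2, 6].

A **ladder** is a sequence of steps $t=1,2,\dots$, each with an owner $o(t)\in[n]$. Bidder $i$ has a rank $T_i\in\{0\}\cup\{t:o(t)=i\}$, which is a nondecreasing function of $v_i$. Bidders of positive rank are served greedily in decreasing order of rank. Positive ranks are distinct, so there are no ties. For $t\ge1$, define
$$\chi_i^t=\mathbf 1\{T_i\ge t\},\qquad Q_i^t=\widehat{\mathbf E}\,\chi_i^t,\qquad B^t=\{i:T_i\ge t\},\qquad y_i^t=\partial_ir(B^t),$$
and let $y_i^0=0$. We will repeatedly use that $y_i^t$ is nondecreasing in $t$, does not depend on $v_i$, and is nonincreasing in $v_{-i}$.

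Bidder $i$'s allocation is $x_i=y_i^{T_i}=\sum_td_i^t$, where
$$d_i^t=\chi_i^t\,(y_i^t-y_i^{t-1})\ge0$$
is the amount she secures at step $t$. For an array of prices $P=(P_i^t)$, let $R(P)=\sum_{i,t}P_i^td_i^t$. By (1), the revenue is $R(P)$ for the threshold prices $P_i^t=\inf\{z:T_i(z)\ge t\}$.

Fix discount factors $\beta_t\in[0,1]$ such that
$$\beta_t\,Q_{o(t)}^t\ \le\ Q_{o(t)}^{t+1}. \tag{4}$$
Define
$$\lambda_i^{t,u}=\prod_{t\le\tau<u,\ o(\tau)=i}\beta_\tau,\qquad L^u=\sum_{i,t}\lambda_i^{t,u}d_i^t,$$
where empty products equal $1$. We call $L^u$ the **layer** at height $u$. It is the revenue when all prices from step $u$ onward are $1$ and earlier prices are discounted.

If $o(t)\ne i$, then $Q_i^t=Q_i^{t+1}$. Together with (4), this gives
$$\lambda_i^{t,u}Q_i^t\ \le\ \lambda_i^{t+1,u}Q_i^{t+1}\qquad\text{for all } i\text{ and all } t<u. \tag{5}$$

**Lemma 4.2 (Layer monotonicity).** *For every $u\ge1$, we have $\mathbf E_DL^u\ge\widehat{\mathbf E}L^u$.*

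*Proof.* Let
$$A_i^u=\sum_{t\le u}\lambda_i^{t,u}d_i^t,\qquad Z_i^u=A_i^u-\chi_i^uy_i^u,\qquad G_S^u=r(B^u)+\sum_{i\in S}Z_i^u.$$
We have $\sum_{t>u}d_i^t=\chi_i^u(x_i-y_i^u)$. Since the greedy rule serves $B^u$ first, we also have $\sum_i\chi_i^ux_i=r(B^u)$. Hence $L^u=G_{[n]}^u$. We prove the stronger claim that
$$G_S^u\in\mathcal C_S\qquad\text{for all } u \text{ and all } S.$$

We first compute an average. Fix a bidder $j$, and put $a_t=\lambda_j^{t,u}Q_j^t$. Since $y_j^t$ does not depend on $v_j$, summation by parts gives
$$\widehat{\mathbf E}_{\{j\}}Z_j^u=\sum_{t=1}^{u}a_t(y_j^t-y_j^{t-1})-a_uy_j^u=-\sum_{t=1}^{u-1}(a_{t+1}-a_t)\,y_j^t. \tag{6}$$
By (5), this is a nondecreasing function of the value profile.

Now we use induction on $u$, for all $S$ at once. For $u=1$, every $Z_i^1$ is zero. So $G_S^1=r(B^1)$ is nondecreasing, and Lemma 4.1(b) applies.

Assume the claim for $u$, and let $i=o(u)$. Only bidder $i$ can leave between $B^u$ and $B^{u+1}$. For $j\ne i$, we have $\chi_j^{u+1}=\chi_j^u$ and $A_j^{u+1}=A_j^u+\chi_j^u(y_j^{u+1}-y_j^u)$. Therefore
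$$Z_j^{u+1}=Z_j^u\qquad(j\neq i). \tag{7}$$
For bidder $i$ herself,
$$y_i^{u+1}=y_i^u,\qquad A_i^{u+1}=\beta_uA_i^u,\qquad r(B^t)=r(B^u-i)+\chi_i^t\,y_i^u\ \ \text{ for } t\in\{u,u+1\}. \tag{8}$$

**Case 1: $i\notin S$.** By (7) and (8),
$$G_S^{u+1}=G_S^u-\mathbf 1\{T_i=u\}\,y_i^u.$$
The function $-\mathbf 1\{T_i=u\}\,y_i^u$ is nondecreasing in $v_S$. So $G_S^{u+1}\in\mathcal C_S$ by the induction hypothesis and Lemma 4.1(b).

**Case 2: $i\in S$.** Let
$$H=r(B^u-i)+\sum_{j\in S-i}Z_j^u.$$
By (7) and (8), $G_S^u=H+A_i^u$ and $G_S^{u+1}=H+\beta_uA_i^u$. Thus
$$G_S^{u+1}=\beta_u\,G_S^u+(1-\beta_u)\,H.$$
It remains to show that $H\in\mathcal C_S$. We check the two conditions of Lemma 4.1(a).

First, $H=G_{S-i}^u-\chi_i^uy_i^u$. The function $G_{S-i}^u$ lies in $\mathcal C_{S-i}$ by the induction hypothesis, and $-\chi_i^uy_i^u$ is nondecreasing in $v_{S-i}$. Hence $H\in\mathcal C_{S-i}$.

Second, $\widehat{\mathbf E}_{S-i}H$ is nondecreasing in $v_i$. The term $r(B^u-i)$ does not depend on $v_i$. For each $j\in S-i$, the operator $\widehat{\mathbf E}_{S-i}$ integrates out $v_j$, so $\widehat{\mathbf E}_{S-i}Z_j^u$ is an average of the nondecreasing function (6).

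This completes the induction. Taking $S=[n]$ proves the lemma. ∎

### 4.4 Proof of Theorem 3.1

**Rounding the Scores.** Fix $\epsilon>0$. Let $M_\epsilon$ be the score auction obtained by rounding nonnegative scores down to multiples of $\epsilon$. It is described by the following ladder. For $\ell\ge0$ and $i\in[n]$, step $t=\ell n+i$ has owner $i$ and level $c_t=\ell\epsilon$. Put $c_0=0$. Bidder $i$ has rank $n\lfloor s_i(v_i)/\epsilon\rfloor+i$ if her score is nonnegative, and rank $0$ otherwise.

Let $c_i^t\ge c_t$ be the level of the first step at or after $t$ that $i$ owns. Then $T_i\ge t$ if and only if $s_i(v_i)\ge c_i^t$. Hence $P_i^t=p_i(c_i^t)$ and $Q_i^t=q_i(c_i^t)$.

**Choosing the Discounts.** For the analysis we lower the prices slightly. Put $\tilde p_i(-\epsilon)=0$, and for $c=0,\epsilon,2\epsilon,\dots$ let
$$\tilde p_i(c)=\begin{cases}\max\{c,\ p_i(c)-\epsilon\}&\text{if } p_i(c)<\infty,\\ \max\{c,\ \tilde p_i(c-\epsilon)\}&\text{otherwise.}\end{cases}$$
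This function is finite, nondecreasing, and at least $c$. By (S1), it lies in $[p_i(c)-\epsilon,\ p_i(c)]$ whenever $p_i(c)$ is finite. Let $\tilde P_i^t=\tilde p_i(c_i^t)$. The weights $d_i^t$ sum to at most $k$ and vanish at infinite thresholds. So at every profile,
$$\mathrm{rev}_{M_\epsilon}-k\epsilon\ \le\ R(\tilde P)\ \le\ \mathrm{rev}_{M_\epsilon}. \tag{9}$$

For a step $t$ with owner $i$ and level $c$, set
$$\beta_t=\frac{\tilde p_i(c)-c}{\tilde p_i(c+\epsilon)-c}\in[0,1].$$
Condition (4) becomes $(\tilde p_i(c)-c)\,q_i(c)\le(\tilde p_i(c+\epsilon)-c)\,q_i(c+\epsilon)$. This is immediate if its left side is zero. Otherwise $\tilde p_i(c)=p_i(c)-\epsilon$, and (S2) with $c'=c+\epsilon$ gives
$$(\tilde p_i(c)-c)\,q_i(c)=(p_i(c)-c')\,q_i(c)\le(p_i(c')-c')\,q_i(c')\le(\tilde p_i(c')-c)\,q_i(c').$$
So Lemma 4.2 applies.

**Decomposing the Revenue.** The discounts were chosen so that, for all $i$ and $t$,
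$$\tilde P_i^t-c_t=\lambda_i^{t,t+1}\big[(c_{t+1}-c_t)+(\tilde P_i^{t+1}-c_{t+1})\big].$$
If $o(t)=i$, this is the definition of $\beta_t$. Otherwise it says that $\tilde P_i^t=\tilde P_i^{t+1}$. Iterate this identity up to a step $N$, and recall that $\lambda_i^{t,u}=1$ for $u\le t$. We obtain
$$\tilde P_i^t=\sum_{u=1}^N(c_u-c_{u-1})\,\lambda_i^{t,u}+\rho_i^t,\qquad \rho_i^t=\lambda_i^{t,N}\big(\tilde P_i^{\max\{t,N\}}-c_N\big)\ge0.$$
For $t\ge N$ the formula holds trivially. Multiplying by $d_i^t$ and summing gives
$$R(\tilde P)=\sum_{u=1}^N(c_u-c_{u-1})\,L^u+R(\rho).$$
Since $R(\rho)\ge0$, Lemma 4.2 yields
$$\mathbf E_DR(\tilde P)\ \ge\ \widehat{\mathbf E}R(\tilde P)-\widehat{\mathbf E}R(\rho). \tag{10}$$

**Taking Limits.** Let $t'=\max\{t,N\}$. By (5) and (S1),
$$\rho_i^tQ_i^t\ \le\ \tilde P_i^{t'}Q_i^{t'}\ \le\ \widehat{\mathbf E}\big[v_i\mathbf 1\{v_i\ge c_N\}\big].$$
Under the prior, $\chi_i^t$ is independent of $y_i^t-y_i^{t-1}$, and these increments sum to at most $k$. Hence
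$$\widehat{\mathbf E}R(\rho)\le k\sum_i\widehat{\mathbf E}\big[v_i\mathbf 1\{v_i\ge c_N\}\big],$$
which tends to $0$ as $N\to\infty$. Combining (9) and (10),
$$\mathrm{Rev}(M_\epsilon,D)\ \ge\ \mathrm{Rev}(M_\epsilon,\widehat D)-k\epsilon.$$

Finally, let $\epsilon\to0$. At any fixed profile, equal scores stay equal after rounding, and distinct scores stay distinct once $\epsilon$ is small. So $M_\epsilon$ eventually allocates exactly as $M$ does. By (1) and bounded convergence, $\mathrm{rev}_{M_\epsilon}\to\mathrm{rev}_M$ pointwise. All these revenues are at most $k\max_iv_i$, which is integrable under both distributions. Dominated convergence proves the theorem. ∎

## 5 Proofs of the Consequences and the Converse

### 5.1 Proof of Corollary 3.2

After adding a constant and scaling, we may assume that $g>0$ and $\widehat{\mathbf E}g=1$. Let $D$ have density $g$ with respect to $\widehat D$. Given $v_{-i}$, the law of $v_i$ has a nondecreasing density with respect to $\widehat D_i$, so it dominates $\widehat D_i$. Thus $D\succeq_c\widehat D$, and Theorem 3.1 gives $\widehat{\mathbf E}[g\cdot\mathrm{rev}_M]\ge\widehat{\mathbf E}[\mathrm{rev}_M]$. ∎

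### 5.2 Proof of Corollary 3.3

Every such $\psi$ is a nonnegative mixture of the functions $(z-a)^+$ with $a\ge0$. It therefore suffices to treat $\psi(z)=(z-a)^++\delta z$ and let $\delta\downarrow0$. This function is a convex, Lipschitz, increasing bijection of $[0,\infty)$.

Apply $\psi$ to all values and all nonnegative scores. The allocation is unchanged. In a matroid each winner pays her threshold value, so each payment becomes $\psi(\mathrm{pay}_i)$. Finite means, conditional dominance, and (S1) are preserved.

For (S2), let $p,q$ be the original threshold and probability at $c$, and let $p',q'$ be those at $c'$. We need
$$(\psi(p)-\psi(c'))\,q\ \le\ (\psi(p')-\psi(c'))\,q'.$$
The right side is nonnegative, so we may assume that $q>0$ and $p>c'$. The original (S2) then forces $q'>0$, and so $c'<p\le p'<\infty$. Convexity gives
$$\frac{\psi(p)-\psi(c')}{p-c'}\le\frac{\psi(p')-\psi(c')}{p'-c'}.$$
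Multiplying this by the original (S2) gives the required inequality. Theorem 3.1 now applies to the transformed instance. ∎

### 5.3 Proof of Theorem 3.4

Theorem 3.1 shows that statement 4 implies statement 1, and statement 1 clearly implies statement 2.

**Statement 2 implies statement 3.** Suppose that $\phi_i(p_i(c))>p_j(c)$. Then $i\ne j$. Consider the matroid in which $i$ and $j$ compete for one item and every other bidder has an item of her own. When $v_j=p_j(b)$ for some $b\ge0$, the expected revenue from the pair is
$$\Pi(b)=p_i(b)\big(1-F_i(p_i(b))\big)+p_j(0)F_i(p_i(0))+\int_{p_i(0)}^{p_i(b)}p_j(s_i(z))f_i(z)\,dz.$$
The derivative of $z(1-F_i(z))$ is $-\phi_i(z)f_i(z)$. Hence
$$\Pi(b')-\Pi(b)=\int_{p_i(b)}^{p_i(b')}\big(p_j(s_i(z))-\phi_i(z)\big)f_i(z)\,dz.$$
By continuity, $\Pi$ is strictly decreasing on some interval $[c,c']$. Move the mass that $\widehat D_j$ places on $[p_j(c),p_j(c')]$ to the right endpoint. The resulting product distribution dominates $\widehat D$ and yields strictly less revenue.

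**Statement 3 implies statement 4.** The function $\gamma(c)=\min_jp_j(c)$ is nonnegative and strictly increasing. Replace each nonnegative score $c$ by $\gamma(c)$, and each negative score by $-\infty$. This changes neither the discarded bids nor the ranking. If $s_i(z)=c\ge0$, then $z=p_i(c)$, and statement 3 gives $\phi_i(z)\le\gamma(c)\le z$. By (3), the new scores are sandwiched. ∎

**Remark 5.1.** A footnote in the introduction of [10] appears to conflict with Theorem 3.1. It runs the optimal auction for $U[0,100]\times U[0,1]$ on $U[50,100]\times U[0,1]$, where its scores are still sandwiched. It then states that moving the second bidder to a point mass at $1$ lowers the revenue. In fact, when the second bidder has score $b\in[0,1]$, the expected revenue is $50+b/200-b^2/400$, so the move raises it from $50+1/1200$ to $50+1/400$. No theorem of [10] depends on that example.

## 6 Independent Bidders beyond Polymatroids

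This section proves Theorem 3.5. Fix $v_{-i}$. For a support point $p$ of $\widehat D_i$, let $\Delta(p)\ge0$ be the jump of $x_i(\cdot,v_{-i})$ at $p$. At the lowest point, the jump is the whole allocation.

Myerson's theory for finite supports [20, 12] gives $\mathrm{Opt}(\widehat D)=\widehat{\mathbf E}\,W(\bar\phi(v))$. Its equality conditions say that every optimal auction has the following properties on the support.

- **(O1)** $\mathrm{pay}_i(v)=\sum_{p\le v_i}p\,\Delta(p)$.
- **(O2)** If $\Delta(p)>0$, then $p\,\Pr_{\widehat D_i}[v_i\ge p]=\widehat{\mathbf E}[\bar\phi_i(v_i)\mathbf 1\{v_i\ge p\}]$.
- **(O3)** $x(v)$ maximizes $\langle\bar\phi(v),x\rangle$ over $\mathcal X$, so it is a subgradient of $W$ at $\bar\phi(v)$.

### 6.1 Substitutes are Sufficient

Downward closure gives $W(w)=W(w^+)$, so $W$ is submodular on all of $\mathbb R^n$. Rounding $D$ down to the support of $\widehat D$ preserves dominance. Couple $v\sim D$ and $\hat v\sim\widehat D$, independently across bidders, so that $\hat v\le v$. Let $w=\bar\phi(v)$ and $\hat w=\bar\phi(\hat v)$.

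Fix $i$ and $v_{-i}$. Take $p$ with $\Delta(p)>0$, and let $a=\bar\phi_i(p)$. By (O2), $(p-a)\Pr[\hat v_i\ge p]=\mathbf E(\hat w_i-a)^+$. In particular $p\ge a$, an inequality that also drives the arguments of [10, 1]. Dominance now gives
$$p\Pr[v_i\ge p]\ \ge\ a\Pr[v_i\ge p]+\mathbf E(\hat w_i-a)^+=\mathbf E\big[w_i\mathbf 1\{v_i\ge p\}-(w_i-a)^++(\hat w_i-a)^+\big].$$
Let $U(z)=\sum_p\Delta(p)(z-\bar\phi_i(p))^+$. Summing with weights $\Delta(p)$ and using (O1),
$$\mathbf E\,\mathrm{pay}_i(v)\ \ge\ \mathbf E\big[w_ix_i(v)-U(w_i)+U(\hat w_i)\big].$$

For consecutive support points $p<p'$, (O3) gives
$$U(\bar\phi_i(p'))-U(\bar\phi_i(p))=x_i(p,v_{-i})\big(\bar\phi_i(p')-\bar\phi_i(p)\big)\le W(\bar\phi_i(p'),w_{-i})-W(\bar\phi_i(p),w_{-i}).$$
Telescoping yields $U(w_i)-U(\hat w_i)\le W(w)-W(\hat w_i,w_{-i})$. Averaging over $v_{-i}$ and summing over $i$,
$$\mathrm{Rev}(M,D)\ \ge\ \mathbf E\Big[W(w)-\sum_i\big(W(w)-W(\hat w_i,w_{-i})\big)\Big].$$

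Now lower $w$ to $\hat w$ one coordinate at a time. By submodularity, the drop in $W$ at coordinate $i$ is at least $W(w)-W(\hat w_i,w_{-i})$. So the quantity in brackets is at least $W(\hat w)$, whose expectation is $\mathrm{Opt}(\widehat D)$. ∎

### 6.2 Substitutes are Necessary

The idea is to choose a prior whose tails fall so fast that the optimal auction nearly maximizes welfare. If $W$ is not submodular, there are $0\le w\le w'$, differing in exactly two coordinates $i$ and $j$, such that
$$W(w_i,w'_{-i})+W(w_j,w'_{-j})-W(w')<W(w). \tag{11}$$

Fix a large integer $m$. Let $\widehat D_i$ be supported on the points $z_\ell=w_i+\ell\delta$ for $0\le\ell\le m$, where $\delta=(w_i'-w_i)/m$, with $\Pr[v_i\ge z_\ell]=m^{-\ell}$. Define $\widehat D_j$ in the same way. Every other bidder's value is fixed at her coordinate of $w$.

The virtual value of $z_\ell$ is $a_\ell=z_\ell-\delta/(m-1)$ for $\ell<m$, and it is $w_i'$ for $\ell=m$. These numbers increase, so there is no ironing. The lowest profile has probability $(1-1/m)^2$. Hence $\mathrm{Opt}(\widehat D)\to W(w)$ as $m\to\infty$.

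Let $D$ be the point mass at $w'$. At this profile virtual values equal values, so any optimal auction achieves welfare $W(w')$. By (O1) and (O3), bidder $i$'s utility is
$$\sum_{\ell<m}\delta\,x_i(z_\ell,w'_{-i})\ \ge\ \sum_{\ell<m}\big(W(a_\ell,w'_{-i})-W(a_\ell-\delta,w'_{-i})\big).$$
The sum on the right telescopes and tends to $W(w')-W(w_i,w'_{-i})$. The same argument applies to $j$, and all other bidders have zero utility. Revenue is welfare minus utilities, so it is at most the left side of (11) plus $o(1)$. For large $m$, this is less than $\mathrm{Opt}(\widehat D)$. ∎

## 7 Limits to Further Extensions

The first example shows that Definition 2 cannot be weakened to dominance under a coupling, or to conditioning only on earlier bidders.

**Proposition 7.1.** *For every $h>2$, there is a single-item instance with two bidders and the following properties.*

1. *$D$ is obtained from $\widehat D$ by raising values.*
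2. *Under $D$, the value $v_1$ has law $\widehat D_1$, and the law of $v_2$ given $v_1$ dominates $\widehat D_2$.*
3. *Myerson's auction $\widehat M$ for $\widehat D$ satisfies $\mathrm{Rev}(\widehat M,D)<\frac4{h+1}\mathrm{Opt}(\widehat D)$.*

*Moreover, some $D'$ with the first two properties has $\mathrm{Opt}(D')<\mathrm{Opt}(\widehat D)$.*

*Proof.* Under the prior, let $v_1=h$ with probability $1/(h+1)$, and $v_1=1$ otherwise. Let $v_2=2/h$ with probability $1/h$, and $v_2=0$ otherwise. Then $\mathrm{Opt}(\widehat D)\ge1$.

Bidder 1's virtual values are $h$ and $1/h$. Bidder 2's are $2/h$ and a negative number. So $\widehat M$ earns $1$ when $v_2=0$, earns $2/h$ at $(1,2/h)$, and earns $h$ at $(h,2/h)$. To obtain $D$, raise $v_2$ to $2/h$ whenever $v_1=1$. Then
$$\mathrm{Rev}(\widehat M,D)=\frac{h}{h+1}\cdot\frac2h+\frac1{h+1}\Big(2-\frac1h\Big)<\frac4{h+1}.$$

The auctions with nonnegative payments on these four profiles form a polytope, and negative payments never help. By (O1) and (O3), $\widehat M$ is the unique optimum under $\widehat D$. It therefore remains optimal under $D'=(1-\eta)\widehat D+\eta D$ for small $\eta>0$. It earns strictly less there when $h\ge3$, because then $\mathrm{Rev}(\widehat M,D)<1$. For $2<h<3$ the same conclusion holds, because $D$ only moves mass from a profile with revenue $1$ to one with revenue $2/h<1$. ∎

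The same prior shows that Corollary 3.3 fails for concave $\psi$. If $v_2$ is always $2/h$, the expectation of $\min\{\mathrm{rev}_{\widehat M},1\}$ is $3/(h+1)$. Under the prior it is at least $1-1/h$, which is larger once $h\ge4$.

The second example separates the correlated theorem from the independent one. For product distributions, Theorem 3.5 covers every optimal auction, however it resolves ties. With correlation, ties matter.

**Proposition 7.2.** *There are a single-item prior $\widehat D$, an optimal auction $M$ for it, and a distribution $D\succeq_c\widehat D$ such that $\mathrm{Rev}(M,D)<\mathrm{Opt}(\widehat D)$.*

*Proof.* Let two bidders have independent uniform values in $\{2,3,6\}$. The virtual values are $0,0,6$, so $\mathrm{Opt}(\widehat D)=6\cdot\frac59=\frac{10}3$. Let $M$ sell to the strictly higher bidder, sell to bidder 2 at $(6,6)$, and keep the item at $(2,2)$ and $(3,3)$. The winner pays her threshold. With rows and columns indexed by $2,3,6$, its revenue and our choice of $D$ are
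$$\mathrm{rev}_M=\begin{pmatrix}0&3&3\\3&0&6\\3&6&6\end{pmatrix},\qquad D=\frac1{15}\begin{pmatrix}1&0&2\\0&4&2\\2&2&2\end{pmatrix}.$$
The entries of the first matrix average to $10/3$, so $M$ is optimal. Every normalized row and column of $D$ dominates the uniform distribution, so $D\succeq_c\widehat D$. Yet $\mathrm{Rev}(M,D)=16/5<10/3$. ∎
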